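\documentclass[aps,preprint]{revtex4-1}
\usepackage{bm,amsmath,amssymb}
\newcommand{\aver}[1]{\left\langle#1\right\rangle}
\newcommand{\pr}[1]{\mathrm{Pr}\left\{#1\right\}}
\newcommand{\cov}{\mathrm{Cov}}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\T}{{\sf T}}
\newcommand{\KL}{D_{\rm KL}}
\newcommand{\Ilin}{I_{\rm lin}}
\newcommand{\Iib}{I_{\rm IB}}

\begin{document}

\title{Information transfer with sparse spikes: asymptotic limits for
Gaussian signals with and without response memory}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We study the largest mutual information that $n$ binary neuronal
responses, containing $N$ spikes on average, can carry about a
$d$-dimensional Gaussian stimulus in Gaussian noise. We take the sparse
limit $1\ll N\ll n$, with $d$ of the order of $P=2N\ln(n/N)$ and a bounded
signal-to-noise spectrum spread over a positive fraction of the modes.
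Feedforward neurons may apply any monotone nonlinearity to one filter, or
any nonlinearity to a few slightly noisy filters. For $N\gg\sqrt d$ we
prove that the best such population transmits asymptotically as much as
the best linear Gaussian channel of power $P$, and that its
spike-triggered variances must follow the power allocation of that
channel. For $N\ll\sqrt d$ it transmits a vanishing fraction of this
amount. Threshold neurons that remember earlier spikes reach the Gaussian
information bottleneck at rate $P/2$. For a flat spectrum and
$N\gg\sqrt d$, the precision of the best code thus grows linearly with
$P/d$ without this memory, and exponentially with it. The results remain
valid as the stimulus amplitude vanishes.
\end{abstract}

\maketitle

The \emph{efficient coding hypothesis} \cite{barlow} proposes that sensory
neurons transmit as much information as their resources allow. For
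high-dimensional stimuli, most of its explicit predictions come from two
idealizations. In the first, the neurons are replaced by a linear filter
with Gaussian output noise and limited output power \cite{atick,hateren}.
In the second, known as the information bottleneck, the encoder is
arbitrary and only its information rate is limited \cite{tishby,chechik}.
Neither contains spikes, and their predictions differ. For nonlinear
neurons, optimality conditions are available for a single decision
boundary \cite{sharpee}, for a scalar stimulus \cite{shao}, or when the
population is large compared with the stimulus dimension \cite{brunel}.
Otherwise the optimization is usually numerical \cite{karklin,chalk}.
Kostal and Lansky \cite{kl,kostal} expressed the mutual information (MI)
at small stimulus amplitude through the Fisher information matrix, and
used it to examine how memory helps a McCulloch-Pitts (MP) neuron. Even
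for that model they had to approximate the joint likelihood of the
responses.

Here we ask how much can be gained from memory when the filters, the
nonlinearities and the decoding are all optimal. We answer this for
Gaussian stimuli and noise, in the limit of sparse firing specified by
Eq.~(\ref{eq:limit}) below. Two kinds of memory must be distinguished.
Temporal filtering and correlated input noise are allowed in all our
networks. Dependence on earlier \emph{responses} is allowed only in those
that we call recurrent. Each of the two idealizations turns out to be the
exact limit of one class. The linear theory describes optimal feedforward
populations of neurons of limited complexity, provided that the spike
count is large compared with the square root of the stimulus dimension.
The bottleneck describes optimal recurrent MP networks.

The principal new step is an upper bound for feedforward populations that
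holds for every choice of filters and every decoder. The closest result
known to us is due to Shevchenko \emph{et al.} \cite{shevchenko}, who
obtained a distortion law of the same form for autoencoders with an odd
nonlinearity and a \emph{linear} decoder. Optimal decoding has been solved
for independent \emph{random} filters \cite{barbier}, which gives no upper
bound for designed ones. It is also known that adaptive thresholds can
turn a polynomial decay of the reconstruction error into an exponential
one \cite{goyal,baraniuk}, and that recurrent connections can save spikes
\cite{boerlin}. Those results give scaling laws or particular
constructions. Our proof borrows from multiterminal source coding the use
of an auxiliary noisy copy of the source together with the entropy power
inequality \cite{ozarow,oohama}. Its single-neuron estimate is related in
spirit to reverse logarithmic Sobolev inequalities \cite{eldan}. The
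recurrent network that we use is an implementation of the classical
spherical random code \cite{sakrison}.

Let the stimulus $\bm\Theta$ and the input noise $\mathbf X$ be
independent, centered Gaussian vectors in $\mathbb R^d$, whose components
run over receptors and time steps. Their covariance matrices are
arbitrary, except that $\mathbf C_{\bm\Theta}\neq0$ and
$\mathbf C_{\mathbf X}$ is invertible. The eigenvalues
$\gamma_1\geq\dots\geq\gamma_d\geq0$ of
$\mathbf C_{\mathbf X}^{-1}\mathbf C_{\bm\Theta}$ are the signal-to-noise
ratios of the modes. In suitable coordinates
$\mathbf C_{\mathbf X}$ is the identity and
$\mathbf C_{\bm\Theta}=\mathrm{diag}(\gamma_k)$. The input to the neurons
is then the standard Gaussian vector $\mathbf Y$ with components
$Y_k=(\Theta_k+X_k)/\sqrt{1+\gamma_k}$.

The responses $\mathbf R=(R_1,\dots,R_n)^\T\in\{0,1\}^n$ depend on the
stimulus only through $\mathbf Y$. The index $i$ labels a \emph{unit},
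that is, one neuron in one time bin, and $R_i=1$ denotes a spike.
Rescaling each $\Theta_k$ to variance $1+\gamma_k$ gives
\begin{equation}
T_k=\sqrt{\gamma_k}\,Y_k+Z_k,\qquad
I(\bm\Theta;\mathbf R)=I(\mathbf T;\mathbf R),
\label{eq:T}
\end{equation}
where $\mathbf Z$ is standard Gaussian and independent of
$(\mathbf Y,\mathbf R)$. (If $\gamma_k=0$, then $T_k$ is an independent
dummy variable.) With $q_i=\pr{R_i=1}$, we impose the spike budget
\begin{equation}
\sum_{i=1}^n q_i\leq N,
\qquad\text{and put}\qquad
p=\frac Nn,\quad \ell=\ln\frac1p,\quad P=2N\ell .
\label{eq:budget}
\end{equation}
We always assume $\ell\geq1$. Silent units are allowed and are omitted
from all sums. Information is measured in nats, $h$ is the differential
entropy, $\aver{\cdot}$ denotes the mean, and $x^+=\max(x,0)$. The
standard Gaussian density $\phi$ and its upper tail $\bar\Phi$ satisfy
\cite{birnbaum}
\begin{equation}
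\phi(x)/\bar\Phi(x)\leq1+|x|.
\label{eq:mills}
\end{equation}

A network is \emph{feedforward} if its responses are independent given
$\mathbf Y$, with
\begin{equation}
\pr{R_i=1|\mathbf Y}=F_i(\mathbf x_i),\qquad
\mathbf x_i=\mathbf W_i\mathbf Y,
\end{equation}
where $\mathbf W_i$ has $K_i$ orthonormal rows (the filters), and if each
unit is of one of the following two types.

(i) A \emph{threshold unit} has $K_i=1$ and any nondecreasing $F_i$. We
assign to it the complexity $1$. This type includes all monotone
linear-nonlinear models and the noiseless MP neuron,
$R_i=U(\mathbf w_i^\T\mathbf Y-a_i)$, where $U$ is the unit step.

(ii) A \emph{multi-filter unit} responds by an arbitrary, possibly random,
rule to
$\mathbf z_i=\sqrt{1-\delta_i}\,\mathbf x_i+\sqrt{\delta_i}\,\bm\zeta_i$,
where $\bm\zeta_i$ is a standard Gaussian noise private to the unit and
$0<\delta_i\leq1$. We assign to it the complexity $K_i\ln(e/\delta_i)$.

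We denote by $\kappa\geq1$ an upper bound on the complexities of all
units. A \emph{recurrent MP network} consists of MP neurons whose
thresholds $a_i\leq\infty$ may depend on $R_1,\dots,R_{i-1}$.

To state the two idealized theories, consider the linear channel that
outputs $\sqrt s\,Y_k$ plus a standard Gaussian noise. It uses power $s$,
and its MI with $\Theta_k$ is
\begin{equation}
g_k(s)=\frac12\ln\frac{(1+\gamma_k)(1+s)}{1+\gamma_k+s},
\qquad
g_k'(s)=\frac{\gamma_k}{2(1+s)(1+\gamma_k+s)}\leq\frac{\gamma_k}2 .
\label{eq:g}
\end{equation}
The optimum of the linear theory at power $P$ \cite{atick,hateren}, and
the Gaussian bottleneck at rate $P/2$ \cite{chechik}, are
\begin{equation}
\Ilin(P)=\max\sum_k g_k(s_k),\qquad
\Iib(P)=\max\sum_k g_k(e^{s_k}-1),
\label{eq:two}
\end{equation}
with both maxima taken over $s_k\geq0$, $\sum_ks_k\leq P$. The function
$g_k(e^s-1)=\frac12\ln[(1+\gamma_k)/(1+\gamma_ke^{-s})]$ is, like
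$g_k(s)$, concave with slope at most $\gamma_k/2$. In particular, $\Ilin$
and $\Iib$ are concave and vanish at $P=0$.

We begin the derivation with two inequalities valid for any encoder.
Write $\mathbf Y_{<k}=(Y_1,\dots,Y_{k-1})$, and define $v_k\geq0$ by
\begin{equation}
\tfrac12\ln(1+v_k)=I(Y_k;\mathbf R,\mathbf Y_{<k}),
\qquad\text{so that}\qquad
I(\mathbf Y;\mathbf R)=\tfrac12\sum_k\ln(1+v_k).
\label{eq:v}
\end{equation}
The conditional entropy power inequality \cite{elgamal} states that, for
constants $b,b'$ and a standard Gaussian $Z$ independent of $(Y,V)$,
\[
e^{2h(bY+b'Z|V)}\geq b^2e^{2h(Y|V)}+2\pi e\,b'^2 .
\]
Applied to $Y=Y_k$ and $V=(\mathbf R,\mathbf Y_{<k})$, it gives
\begin{equation}
I(bY_k+b'Z;\mathbf R,\mathbf Y_{<k})
\leq\frac12\ln\frac{b^2+b'^2}{b^2/(1+v_k)+b'^2}.
\label{eq:epi}
\end{equation}
The $T_k$ are independent, and $\mathbf T_{<k}$ is obtained from
$\mathbf Y_{<k}$ by scaling and adding independent noise. Hence
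\begin{equation}
I(\bm\Theta;\mathbf R)=\sum_kI(T_k;\mathbf R,\mathbf T_{<k})
\leq\sum_kI(T_k;\mathbf R,\mathbf Y_{<k})\leq\sum_kg_k(v_k).
\label{eq:gain}
\end{equation}
Now choose $\epsilon_k\in[0,1)$ and introduce a blurred copy of the input,
$Y_k'=\sqrt{1-\epsilon_k}\,Y_k+\sqrt{\epsilon_k}\,Z_k'$, with a fresh
standard Gaussian $\mathbf Z'$. The same argument bounds
$I(\mathbf Y';\mathbf R)$ by
$\frac12\sum_k\ln[(1+v_k)/(1+\epsilon_kv_k)]$, and therefore
\begin{equation}
I(\mathbf Y;\mathbf R)-I(\mathbf Y';\mathbf R)
\geq\frac12\sum_k\ln(1+\epsilon_kv_k).
\label{eq:blur}
\end{equation}
Thus an accurate code must be sensitive to a slight blurring of its input.

In a feedforward network this sensitivity is at most the sum of the
sensitivities of the units. Indeed, the left side of Eq.~(\ref{eq:blur})
is the difference of entropies
$H(\mathbf R|\mathbf Y')-H(\mathbf R|\mathbf Y)$. The first term is
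subadditive over the units and the second is additive, so
\begin{equation}
I(\mathbf Y;\mathbf R)-I(\mathbf Y';\mathbf R)
\leq\sum_i\left[I(\mathbf Y;R_i)-I(\mathbf Y';R_i)\right].
\label{eq:sub}
\end{equation}
The joint likelihood is no longer needed.

Consider one unit, drop its index, and put $L=\ln(1/q)$. Let $G$ be the
standard Gaussian law on $\mathbb R^d$. For a law $\rho$ with bounded
density relative to $G$, the Kullback-Leibler divergence is
\begin{equation}
\KL(\rho\|G)=\tfrac12\left(\aver{|\mathbf Y|^2}_\rho-d\right)+h(G)-h(\rho).
\label{eq:kl}
\end{equation}
Suppose that this density is at most $e^L$ and depends only on a vector
$\mathbf x$ of $K$ orthonormal linear forms. The other $d-K$ coordinates
are then standard Gaussian and independent of $\mathbf x$. Write
$\aver{|\mathbf x|^2}_\rho=Ke^u$. The Gaussian maximum-entropy bound gives
$h(\rho)-h(G)\leq Ku/2$, so that
$L\geq\KL(\rho\|G)\geq\frac K2(e^u-1-u)$. Since $e^u-1-u\geq u^2/2$ for
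$u\geq0$, we conclude that
\begin{equation}
u\leq2\sqrt{L/K},\qquad
h(\rho)-h(G)\leq\sqrt{KL},\qquad
\aver{|\mathbf x|^2}_\rho\leq K+2\sqrt{KL}+2L .
\label{eq:moment}
\end{equation}
These bounds apply to the spike-triggered law $\nu$, the law of
$\mathbf Y$ given $R=1$, whose relative density is $F(\mathbf x)/q$. They
also apply to the law $\nu'$ of $\mathbf Y'$ given $R=1$, because
$\pr{R=1|\mathbf Y'}$ depends only on the conditional mean of $\mathbf x$
given $\mathbf Y'$, which consists of $K$ linear forms.

We also need to know that $\nu$ is not too concentrated. Let
$f(\mathbf x)$ be the probability density of $\mathbf x$ given a spike.
For a threshold unit, monotonicity gives $q\geq F(x)\bar\Phi(x)$, so
$f=F\phi/q\leq\phi/\bar\Phi$. For a multi-filter unit, $\mathbf x$ equals
$\sqrt{1-\delta}\,\mathbf z$ plus a Gaussian vector of variance $\delta$
per component, independent of $(\mathbf z,R)$. In the two cases,
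respectively,
\begin{equation}
f(x)\leq1+|x|,\qquad f(\mathbf x)\leq(2\pi\delta)^{-K/2}.
\label{eq:f}
\end{equation}
Now $h(G)-h(\nu)=\frac K2\ln(2\pi e)+\aver{\ln f}_\nu$. In the first case
$\aver{\ln f}_\nu\leq\ln(1+e^{u/2})\leq\ln2+\sqrt L$ by
Eq.~(\ref{eq:moment}). In the second case $h(G)-h(\nu)\leq\kappa/2$. In
both,
\begin{equation}
h(G)-h(\nu)\leq3\kappa+\sqrt{\kappa L}.
\label{eq:hlow}
\end{equation}

The law of $\mathbf Y$ given $R=0$ has relative density at most $1/(1-q)$.
Silence therefore contributes at most $-(1-q)\ln(1-q)\leq q$ to the MI, and
$I(\mathbf Y;R)\leq q\KL(\nu\|G)+q$. On the other hand,
$I(\mathbf Y';R)\geq q\KL(\nu'\|G)$. Subtracting, and using
Eqs.~(\ref{eq:kl}), (\ref{eq:moment}) and (\ref{eq:hlow}) with
$K\leq\kappa$, we get
\begin{align}
I(\mathbf Y;R)-I(\mathbf Y';R)
&\leq\frac q2\sum_k\epsilon_k\left(\aver{Y_k^2}_\nu-1\right)
+q\left[h(\nu')-h(\nu)+1\right]\nonumber\\
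&\leq\frac12\sum_k\epsilon_k\cov(R,Y_k^2)
+q\left(2\sqrt{\kappa L}+4\kappa\right).
\label{eq:unit}
\end{align}

It remains to sum over the units. The function $q\ln(1/q)$ is concave, and
it increases up to $1/e\geq p$. This and the Cauchy-Schwarz inequality give
\begin{equation}
\sum_iq_iL_i\leq N\ell,\qquad\sum_iq_i\sqrt{L_i}\leq N\sqrt\ell .
\label{eq:jensen}
\end{equation}
Define the \emph{spike-triggered power} of the population in mode $k$, and
an error parameter, by
\begin{equation}
S_k=\sum_i\cov(R_i,Y_k^2),\qquad\beta=6\sqrt{\kappa/\ell}.
\label{eq:S}
\end{equation}
For $\kappa\leq\ell$, the last terms in Eq.~(\ref{eq:unit}) add up to at
most $6N\sqrt{\kappa\ell}=\beta P/2$. Equations (\ref{eq:blur}) and
(\ref{eq:sub}) then yield
\begin{equation}
\sum_k\ln(1+\epsilon_kv_k)\leq\sum_k\epsilon_kS_k+\beta P .
\label{eq:key}
\end{equation}
To bound the total power, note that $\cov(R_i,Y_k^2)$ is the $k$th
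diagonal element of
\[
q_i\mathbf W_i^\T\aver{\mathbf x_i\mathbf x_i^\T}_{\nu_i}\mathbf W_i
-q_i\mathbf W_i^\T\mathbf W_i .
\]
This is a difference of positive semidefinite matrices with traces
$q_i\aver{|\mathbf x_i|^2}_{\nu_i}$ and $q_iK_i$. By
Eqs.~(\ref{eq:moment}) and (\ref{eq:jensen}),
\begin{equation}
\sum_k|S_k|\leq P+4N\sqrt{\kappa\ell}\leq(1+\beta)P,\qquad
\sum_k(-S_k)^+\leq N\kappa .
\label{eq:power}
\end{equation}

Finally, fix $0<\epsilon<1$ and put
$\tilde v_k=\epsilon^{-1}\ln(1+\epsilon v_k)$. In Eq.~(\ref{eq:key}) take
$\epsilon_k=\epsilon$ if $\tilde v_k>S_k^+$, and $\epsilon_k=0$ otherwise.
This gives $\sum_k(\tilde v_k-S_k^+)^+\leq\beta P/\epsilon$. From
$\ln(1+x)\geq x/(1+x)$ we have $1/\tilde v_k\leq1/v_k+\epsilon$ whenever
$v_k>0$. As a function of $1/s$, the quantity $g_k(s)$ has slope of
magnitude $s^2g_k'(s)\leq\gamma_k/2$, so
$g_k(v_k)\leq g_k(\tilde v_k)+\gamma_k\epsilon/2$. Together with
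Eqs.~(\ref{eq:g}) and (\ref{eq:gain}), this shows that
\[
I(\bm\Theta;\mathbf R)\leq\sum_kg_k(S_k^+)
+\frac{\gamma_1}2\left(\epsilon d+\frac{\beta P}\epsilon\right).
\]
If $\beta P<d$ we choose $\epsilon=\sqrt{\beta P/d}$. Otherwise we use the
trivial bound $I(\mathbf T;\mathbf Y)\leq\gamma_1d/2$. We have proved the
following.

\medskip\noindent\textbf{Theorem 1.} \emph{For Gaussian stimulus and noise
of any dimension and spectrum, every feedforward network that obeys the
budget (\ref{eq:budget}) and has complexity $\kappa\leq\ell$ satisfies}
\begin{equation}
I(\bm\Theta;\mathbf R)\leq\sum_kg_k(S_k^+)+\gamma_1\sqrt{\beta Pd},
\qquad\sum_k|S_k|\leq(1+\beta)P .
\label{eq:main}
\end{equation}

Up to the error term, the population does no better than the linear
channel that spends power $S_k^+$ on mode $k$. These powers are sums of
single-unit quantities. For an MP neuron with $|\mathbf w|=1$, for example,
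$\cov(R,Y_k^2)=a\phi(a)w_k^2$.

We now turn to the consequences of Eq.~(\ref{eq:main}) for optimal coding.
By the \emph{sparse limit} we mean any sequence of problems in which, for
some constant $c>0$,
\begin{equation}
\ell\to\infty,\quad N\to\infty,\quad c\leq\frac Pd\leq\frac1c,\quad
\gamma_1\leq\frac1c,\quad\sum_k\gamma_k\geq c\,\gamma_1d .
\label{eq:limit}
\end{equation}
There is no lower bound on $\gamma_1$, so stimuli of vanishing amplitude
are included. Both $\Ilin(P)$ and $\Iib(P)$ are of the order of
$\gamma_1d$: they are at most $\gamma_1d/2$, and the choice $s_k=P/d$
gives a lower bound of that order. The optimal allocation for $\Ilin(P)$ is
\begin{equation}
s_k^*=\left[\tfrac12\left(\sqrt{\gamma_k^2+2\gamma_k/\mu}-\gamma_k\right)
-1\right]^+,\qquad\sum_ks_k^*=P .
\label{eq:alloc}
\end{equation}
Here $\mu$ is the Lagrange multiplier, so that $g_k'(s_k^*)\leq\mu$, with
equality if $s_k^*>0$. Our main result is as follows.

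\medskip\noindent\textbf{Theorem 2.} \emph{For Gaussian stimulus and
noise, under the budget (\ref{eq:budget}) and in the sparse limit
(\ref{eq:limit}):}

\emph{(a) If $\kappa/\ell\to0$ and $N/\sqrt d\to\infty$, the supremum of
$I(\bm\Theta;\mathbf R)$ over feedforward networks is $[1+o(1)]\Ilin(P)$.
Noiseless MP neurons attain this value. Every sequence of feedforward
networks that attains it satisfies $\sum_k|S_k-s_k^*|=o(d)$.}

\emph{(b) If $\kappa/\ell\to0$ and $N/\sqrt d\to0$, the same supremum is
$o(\Ilin(P))$.}

\emph{(c) The supremum over recurrent MP networks is $[1+o(1)]\Iib(P)$,
and so is the supremum over all encoders of $\mathbf Y$.}

\emph{(d) Feedforward networks also attain $[1+o(1)]\Iib(P)$ if their
units may have up to $K$ filters and private noise $\delta$, where
$K/\ell\to\infty$ and $\delta\ell^2\to0$.}

\medskip
We prove the upper bounds first. The positive constants $c_1,c_2,c_3,M$
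below depend only on $c$. By Eq.~(\ref{eq:limit}), at least $cd/2$ modes
have $\gamma_k\geq c\gamma_1/2$, and one of them has $s_k^*\leq2P/(cd)$.
Hence $c_1\gamma_1\leq\mu\leq\gamma_1/2$, and Eq.~(\ref{eq:g}) then gives
$s_k^*\leq M$ for all $k$. The concave function $\psi_k(s)=g_k(s)-\mu s$
has its maximum over $s\geq0$ at $s_k^*$. If $\gamma_k\leq\mu$, its slope
is at most $-\mu/2$. If $\gamma_k>\mu$, then $-\psi_k''\geq c_2\gamma_1$
on $[0,M+1]$. Writing $u_k=|S_k^+-s_k^*|$ and using Theorem~1, we obtain
\begin{align}
c_3\gamma_1\sum_k\min(u_k,u_k^2)
&\leq\sum_k\left[\psi_k(s_k^*)-\psi_k(S_k^+)\right]\nonumber\\
&\leq\Ilin(P)-I(\bm\Theta;\mathbf R)+\gamma_1\sqrt{\beta Pd}+\mu\beta P .
\label{eq:stab}
\end{align}
Since $\beta\to0$, the last two terms are $o(\gamma_1d)$. This proves the
upper bound in (a). If that bound is attained, the left side is
$o(\gamma_1d)$, and so $\sum_ku_k=o(d)$ by the Cauchy-Schwarz inequality.
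By Eq.~(\ref{eq:power}), the negative parts of the $S_k$ add up to at most
$N\kappa=o(d)$. This proves the last statement of (a).

For the upper bound in (c), Eq.~(\ref{eq:jensen}) gives the
MacKay-McCulloch entropy bound \cite{mackay},
$I(\mathbf Y;\mathbf R)\leq\sum_iq_i(L_i+1)\leq N(\ell+1)$. By
Eqs.~(\ref{eq:v}) and (\ref{eq:gain}), any encoder therefore satisfies
\[
I(\bm\Theta;\mathbf R)\leq\Iib(P+2N)\leq(1+1/\ell)\,\Iib(P).
\]

The reason for (b) is that very selective units spend nearly all their
spikes on inputs of unusually large norm. Fix $A\geq2$, let $B$ be the
indicator of the event $|\mathbf Y|^2\leq d+A\sqrt d$, and put
$\tilde{\mathbf R}=(B,B\mathbf R)$. Chebyshev's inequality gives
$\pr{B=0}\leq2/A^2$. By the chain rule,
\begin{align}
I(\mathbf T;\mathbf R)
&\leq I(\mathbf T;\tilde{\mathbf R})
+\pr{B=0}\,I(\mathbf T;\mathbf Y|B=0)\nonumber\\
&\leq\gamma_1I(\mathbf Y;\tilde{\mathbf R})
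+\tfrac12\gamma_1\aver{(1-B)|\mathbf Y|^2}.
\label{eq:split}
\end{align}
For the first term we applied Eqs.~(\ref{eq:v}) and (\ref{eq:gain}) to
$\tilde{\mathbf R}$, and for the second the Gaussian maximum-entropy
bound. Since $\aver{|\mathbf Y|^4}\leq3d^2$, the second term is at most
$2\gamma_1d/A$.

MI can only increase when the marginal law of the responses is replaced by
another law in its definition. Given $B=1$, we replace it by independent
spikes with probabilities $q_i$. Bounding the contribution of silence as
before,
\[
I(\mathbf Y;\tilde{\mathbf R})\leq\ln2
+\sum_i\left[q_i+\aver{BF_i\ln(F_i/q_i)}\right].
\]
Equation (\ref{eq:f}) implies
$\ln(F_i/q_i)\leq2\kappa+|\mathbf x_i|^2$ for both types of unit.
Moreover,
\[
|\mathbf x_i|^2\,\pr{B=1|\mathbf x_i}\leq2K_i+2A\sqrt d .
\]
To see this, suppose that $|\mathbf x_i|^2$ exceeds the right side. Then
$B=1$ requires the squared norm of the other $d-K_i$ coordinates to fall
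at least $|\mathbf x_i|^2/2$ below its mean. This has probability at most
$8d/|\mathbf x_i|^4$, and $8d/|\mathbf x_i|^2\leq4\sqrt d/A\leq2A\sqrt d$.
Collecting the terms in Eq.~(\ref{eq:split}),
\begin{equation}
I(\bm\Theta;\mathbf R)\leq
\gamma_1\left[\ln2+N\left(5\kappa+2A\sqrt d\right)+2d/A\right].
\label{eq:few}
\end{equation}
Under the assumptions of (b), the right side is $\gamma_1d\,[2/A+o(1)]$.
As $A$ is arbitrary, (b) follows. Note that Eq.~(\ref{eq:few}) does not
contain $n$, so no number of additional units can remove this obstacle.

We next show that MP neurons attain the bounds. Let $\hat{\mathbf Y}$ be
any estimate computed from $\mathbf R$, with errors
$e_k=\langle(Y_k-\hat Y_k)^2\rangle$. By Eq.~(\ref{eq:T}),
$h(T_k|\mathbf R)\leq\frac12\ln[2\pi e(1+\gamma_ke_k)]$. By concavity of
the logarithm, for any target values $D_k\geq0$,
\begin{equation}
I(\bm\Theta;\mathbf R)\geq
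\frac12\sum_k\ln\frac{1+\gamma_k}{1+\gamma_kD_k}
-\frac12\sum_k\frac{\gamma_k(e_k-D_k)}{1+\gamma_kD_k}.
\label{eq:lower}
\end{equation}
In each construction we fix $0<\eta<1/2$, take the sparse limit, and then
let $\eta\to0$.

For (a), let $\mathbf Q=\mathrm{diag}(s_k^*/P)$. Draw the filters
$\mathbf w_1,\dots,\mathbf w_n$ independently from the centered Gaussian
law with covariance $\mathbf Q$, and set
\begin{equation}
R_i=U(\mathbf w_i^\T\mathbf Y-a),\qquad\bar\Phi(a)=(1-\eta)p .
\end{equation}
Then $a^2/(2\ell)\to1$. Because $\ell^2/P=P/(4N^2)$ and
$N/\sqrt d\to\infty$, we also have $a^4/P\to0$.

We first check the budget. The variable
$\sigma^2=\mathbf Y^\T\mathbf Q\mathbf Y$ has mean $1$ and variance at
most $2M/P$, and its moment generating function satisfies
\[
\aver{e^{t(\sigma^2-1)}}\leq e^{2t^2M/P}\qquad\text{for }0\leq t\leq P/(4M).
\]
Put $\Lambda=\bar\Phi(a/\sigma)/\bar\Phi(a)$. By Eq.~(\ref{eq:mills}),
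$|\ln\Lambda|\leq|a-a/\sigma|\,[1+\max(a,a/\sigma)]$, which tends to zero
in probability. For $a\geq1$ the same estimate gives
$\Lambda\leq\max(1,e^{a^2(\sigma^2-1)})$, so $\aver{\Lambda^2}$ stays
bounded. Hence $\aver{|\Lambda-1|}\to0$. Given the filters,
$q_i=\bar\Phi(a/|\mathbf w_i|)$, and $|\mathbf w_i|$ has the same law as
$\sigma$. Therefore $\sum_iq_i/N\to1-\eta$ in mean, and the filters obey
the budget with probability tending to one.

The decoder adds up the filters of the units that fired. Given
$\mathbf Y$, the variables $\xi_i=\mathbf w_i^\T\mathbf Y/\sigma$ are
independent and standard Gaussian, and $R_i=U(\xi_i-a/\sigma)$. The spike
count $\hat N=\sum_iR_i$ is then binomial with mean $(1-\eta)N\Lambda$, so
$\hat N/N\to1-\eta$ in probability. By Eq.~(\ref{eq:mills}), the overshoot
$\xi_i-a/\sigma$ at a spike has mean at most $1$. Thus
$\Xi=\sum_iR_i\xi_i$ satisfies $\Xi/(\hat Na)\to1$ in probability. Given
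$\mathbf Y$ and all the $\xi_i$,
\[
\sum_iR_i\mathbf w_i=\Xi\,\mathbf Q\mathbf Y/\sigma
+\sqrt{\hat N}\,\tilde{\mathbf w},
\]
where $\tilde{\mathbf w}$ is centered Gaussian with covariance
$\mathbf Q-\mathbf Q\mathbf Y\mathbf Y^\T\mathbf Q/\sigma^2$ (drawn afresh
if $\hat N=0$). With one more independent standard Gaussian variable
$\xi_0$, we can write
$\tilde{\mathbf w}+\xi_0\mathbf Q\mathbf Y/\sigma=\mathbf Q^{1/2}\mathbf Z''$,
where $\mathbf Z''$ is standard Gaussian and independent of $\mathbf Y$.
For $\hat N>0$ and every mode with $s_k^*>0$, it follows that
\begin{equation}
V_k\equiv\sqrt{\frac P{\hat Ns_k^*}}\,\sum_iR_iw_{ik}
=\alpha\sqrt{s_k^*}\,Y_k+Z_k'',\qquad
\alpha=\frac{\Xi/\sqrt{\hat N}-\xi_0}{\sigma\sqrt P}.
\label{eq:emul}
\end{equation}
Here $\alpha\to\sqrt{1-\eta}$ in probability. The spiking population thus
reproduces the linear Gaussian channel itself.

Put $s_k=(1-\eta)s_k^*$, $D_k=1/(1+s_k)$ and $\hat Y_k=D_k\sqrt{s_k}\,V_k$,
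with $\hat Y_k=0$ if $s_k=0$. Reset $\hat{\mathbf Y}$ to zero if $\hat N=0$
or $|\hat{\mathbf Y}|^2>3d$. Let $\hat{\mathbf Y}^0$ be the ideal
estimate, obtained by replacing $\alpha$ with its limit and omitting the
reset. Its errors are independent centered Gaussian variables with
variances $D_k$, and $|\hat{\mathbf Y}^0|^2\leq2d$ with probability tending
to one. Hence $|\hat{\mathbf Y}-\hat{\mathbf Y}^0|^2/d\to0$ in
probability, and also in mean, since its second moment is bounded. By the
law of large numbers for the ideal errors,
\[
\frac1{\gamma_1d}\sum_k
\frac{\gamma_k[(Y_k-\hat Y_k)^2-D_k]}{1+\gamma_kD_k}\to0
\]
in mean absolute value. By Markov's inequality, some realization of the
filters both obeys the budget and makes the last sum in
Eq.~(\ref{eq:lower}) of order $o(\gamma_1d)$. For this realization,
\[
I(\bm\Theta;\mathbf R)\geq\sum_kg_k(s_k)-o(\gamma_1d)
\geq(1-\eta)\Ilin(P)-o(\gamma_1d),
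\]
which completes the proof of (a).

For (c), take the allocation that is optimal for $\Iib(P)$, truncate it at
$1/\eta$, and round it down to multiples of $\eta$. Call the result $s_k$,
and put $D_k=e^{-(1-\eta)s_k}$. Each $D_k$ exceeds its optimal value by
$O(\eta)$, so the first term in Eq.~(\ref{eq:lower}) is at least
$\Iib(P)-O(\eta\gamma_1d)$. For each of the finitely many positive values
$s$, divide the modes with $s_k=s$ into blocks of size
$m=\lceil2\ell/s\rceil$. At most $O(\ell)=o(d)$ modes are left over. These
modes, and those with $s_k=0$, are estimated by zero. The number of blocks
is at most $\sum_ks_k/(2\ell)\leq N$.

Give each block $\lfloor1/p\rfloor$ MP neurons. Their filters
$\mathbf w_j$ are independent and uniform on the unit sphere of the block,
and their threshold is $t\sqrt m$, where $1-t^2=e^{-(1-\eta)s}$. The first
spike in a block silences its remaining units. This recurrent network uses
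at most $n$ units and never emits more than $N$ spikes.

One coordinate of $\mathbf w_j$ has density proportional to
$(1-x^2)^{(m-3)/2}$. Uniformly for $x$ in compact subsets of $(0,1)$, this
density falls only by a bounded factor between $x$ and $x+1/m$. Its upper
tail $\Omega_m$ therefore satisfies
\begin{equation}
\Omega_m(x)=(1-x^2)^{m/2}e^{o(m)},\qquad
\left|\frac{d}{dx}\ln\Omega_m(x)\right|=O(m).
\label{eq:cap}
\end{equation}
Let $\mathbf y$ be the part of $\mathbf Y$ in the block. Given
$\mathbf y$, the thresholds are crossed independently with probability
$\Omega_m(t')$, where $t'=t\sqrt m/|\mathbf y|\to t$ in probability. By
Eq.~(\ref{eq:cap}), $\Omega_m(t')=p^{1-\eta+o(1)}$, so the block emits a
spike with probability $1-o(1)$. If unit $j$ fires, we set
$\hat{\mathbf y}=t\sqrt m\,\mathbf w_j$, which gives
$|\mathbf y-\hat{\mathbf y}|^2\leq|\mathbf y|^2-t^2m$. Otherwise we set
$\hat{\mathbf y}=0$. Averaged over the filters, the error is the same in
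all modes of the block by rotational symmetry, and so
$e_k\leq D_k+o(1)$. The right side of Eq.~(\ref{eq:lower}) is linear in the
$e_k$, so some realization of the filters attains its average. This
proves (c).

For (d), keep the same blocks and filters. Give unit $j$ its own noisy copy
$\mathbf z_j$ of the whole block, which takes $m=O(\ell)$ filters, and let
it fire if it would be the first to fire on the input $\mathbf z_j$. This
network is feedforward. Since $\mathbf z_j$ and $\mathbf y$ have the same
law, the firing probabilities are unchanged, and each block emits at most
one spike on average.

For a generic noisy copy $\mathbf z$, the ratio
$u=|\mathbf z-\mathbf y|/|\mathbf y|$ is of order $\sqrt\delta$, so
$mu\to0$ in probability. Given $\mathbf y$ and $\mathbf z$, the first index
with $\mathbf w_j^\T\mathbf y/|\mathbf y|>t'-u$ also exceeds $t'+u$ with
probability $\Omega_m(t'+u)/\Omega_m(t'-u)$. This tends to one by
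Eq.~(\ref{eq:cap}), and such an index is the first to fire on both
$\mathbf y$ and $\mathbf z$. The private noises are independent of
$\mathbf y$ and of the filters, so the unit that fires in the recurrent
network also fires here with probability $1-o(1)$. The mean number of other
spikes in the block is then $o(1)$. We decode as before when the block
emits exactly one spike, and set $\hat{\mathbf y}=0$ otherwise. Again
$e_k\leq D_k+o(1)$, which completes the proof of Theorem~2.

The gain from response memory can now be read off, under the assumptions of
(a). For a flat spectrum, $\gamma_k=\gamma$, the optimal MI is
asymptotically $\frac d2\ln[(1+\gamma)/(1+\gamma D)]$, where the residual
variance of the input is
\begin{equation}
D=\frac1{1+P/d}\quad\text{(feedforward)},\qquad
D=e^{-P/d}\quad\text{(recurrent)}.
\end{equation}
At equal firing probability and equal MI, the best feedforward population
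therefore needs $(1/D-1)/\ln(1/D)$ times as many spikes as the best
recurrent one. The factor is $3.9$ for $D=0.1$ and $21.5$ for $D=0.01$, and
it tends to one as $D\to1$. For a general spectrum and vanishing amplitude,
$\gamma_1\to0$, both expressions in Eq.~(\ref{eq:two}) take the form
$\frac12\tr(\mathbf J\mathbf C_{\bm\Theta})$ found in Ref.~\cite{kl}. The
diagonal elements of $\mathbf J$ are $s_k/(1+s_k)$ without response memory
and $1-e^{-s_k}$ with it.

These results bear on how efficient coding is applied to real neurons. The
output noise and the power constraint of the linear theory are usually
postulated. In the setting of Theorem~2(a) they follow from sparse firing,
even for deterministic neurons, and each spike is worth $2\ln(1/p)$ units
of power. The allocation (\ref{eq:alloc}) becomes a necessary condition on
spike-triggered variances, which can be measured one cell at a time
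\cite{schwartz}. It constrains only their sum over the population, and
random receptive fields can satisfy it. The linear optimum can be exceeded
either through dependence on earlier spikes, for which lateral inhibition
suffices, or through neurons that combine many stimulus features
nonlinearly. With private noise $\delta=\ell^{-3}$, for instance,
$K\ll\ell/\ln\ell$ features bring no gain at leading order, whereas
$K\gg\ell$ features replace response memory completely.

The scope of the results should also be kept in mind. The relative error in
Eq.~(\ref{eq:main}) decreases only as $(\kappa/\ell)^{1/4}$, so we do not
claim numerical accuracy at physiological firing probabilities. The upper
bounds hold for causal filters as a special case, but the constructions use
filters that extend over the whole stimulus and therefore involve a delay.
We have not determined the feedforward optimum for dense firing, for $N$ of
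the order of $\sqrt d$, for the complexities between those in (a) and (d),
or for arbitrary nonlinearities with no private noise.

\end{document}
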